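\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\title{Size and Accuracy of Algebraic Bounds on $(\max,+)$ Matrix Products
in Fork-Join Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\maketitle

\begin{abstract}
We examine how closely the product of $k$ state transition matrices of an
acyclic fork-join network can be bounded by a short formula in the nonnegative
service times. Suppose the network has $n$ nodes, with at most $m$ on any path,
and let $1/m\leq\alpha\leq1/2$. We approximate each finite entry of the product
within the factor $m^{\alpha}$ by a formula of size $(nk)^{O(\log(1/\alpha))}$
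made of maxima and sums. For $m\geq3$ and $\log_{2}n\geq80(\log_{2}m)^{2}$, we
construct networks that require size $n^{\Omega(\log(1/\alpha))}$, even if
arbitrary nondecreasing binary operations are allowed. As a consequence, for
$k\leq n$ and any fixed factor greater than one, the worst-case size is
$n^{\Theta(\log\log n)}$.
\\

\textit{Key-Words:} (max,+)-algebra, acyclic fork-join networks, algebraic
bounds, heaviest path, monotone formulas, approximation
\end{abstract}

\section{Introduction}

We study bounds on the $(\max,+)$ matrix product $A_{k}$ that describes the
passage of $k$ customers through an acyclic fork-join network. Krivulin
\cite{Krivulin2001} obtained such bounds by adjoining ordinary matrix addition
to the algebra, and using it to replace products of random matrices with sums
of maxima of service times. His lower estimate for the cycle time, the largest
mean service time, is known to be the exact value (see, e.g.,
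\cite{KrivulinLyapunov}). The inequalities for finite products leave more room.
Already for $k=1$, the upper bound may exceed the true value by a factor of
order $m$, the number of nodes on a longest path. The problem is to find how far
this factor can be reduced while the bound remains a short formula.

We show that, with $n$ nodes and $1/m\leq\alpha\leq1/2$, the worst-case size
needed for the factor $m^{\alpha}$ is
$$
n^{\Theta(\log(1/\alpha))},
$$
provided that $k\leq n$, $m\geq3$ and $\log n\geq80\log^{2}m$. The upper
estimate does not need the last condition. Thus the factor $m$ can be lowered
to any fixed positive power of $m$ at polynomial size, but not to $m^{o(1)}$.
Over all networks with $n$ nodes, a fixed factor costs
$n^{\Theta(\log\log n)}$, whether it is $1.01$ or $1000$. The lower estimate
allows arbitrary nondecreasing binary operations, so it survives any further
extension of the algebra by entrywise operations of this kind.

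The entries of $A_{k}$ are weights of heaviest paths, and the closest earlier
results concern their exact evaluation. Repeated halving of a path gives
formulas of size $n^{O(\log m)}$, and this is optimal by the work of Shamir and
Snir \cite{ShamirSnir} (see \cite{JerrumSnir} for the passage to tropical
semirings, and \cite{Komarath} for recent exact simulations). Related lower
bounds for connectivity hold for monotone Boolean and real formulas
\cite{KW,Johannsen}. They apply to any approximation of shortest paths. However,
disconnecting a heaviest path may change its weight very little, and for a fixed
factor they give only polynomial bounds in our problem. Jukna and Seiwert
\cite{JuknaSeiwert} proved superpolynomial lower bounds for approximating
tropical circuits, and Hertrich and Stargalla \cite{Hertrich} study circuits
with scalar multiplication. Circuit bounds cannot give our result, since $A_{k}$
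has an exact circuit of polynomial size. To our knowledge, neither the
superpolynomial lower bound for a fixed factor nor the reduction of the exponent
from $\log m$ to $\log\log m$ was known.

Two existing ideas enter the proofs. Splitting a chain at a sampled, nearly
correct point was used by Saks and Seshadhri \cite{SaksSeshadhri} for increasing
subsequences. The passage from a formula to a search with few queries is the
simulation method of Raz and McKenzie \cite{RazMcKenzie}, extended to real
operations in \cite{Krajicek,Bonet} and developed in \cite{GPW,Lovett}. We prove
the version that we need. The new ingredients are a splitting rule whose cost
can be controlled in every partial order (Section~\ref{S-UP}), and a nested
order in which small losses at different scales multiply (Section~\ref{S-LOW}).
Section~\ref{S-MAIN} applies them to networks.

\section{Network Model and Algebraic Bounds}\label{S-MODEL}

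Take an acyclic fork-join network of single-server nodes with infinite buffers.
Suppose it has at most $n$ nodes, and at most $m$ nodes on any path, where
$2\leq m\leq n$. Let $\tau_{it}\geq0$ be the $t$th service time at node $i$.

We write $\oplus$ and $\otimes$ for the matrix operations of the
$(\max,+)$-algebra, and $+$ or $\sum$ for ordinary addition. The matrix $\T_{t}$
has the times $\tau_{it}$ on its diagonal and $-\infty$ elsewhere. The support
matrix $G$ has entry $0$ at each arc and $-\infty$ elsewhere. The departure
epochs satisfy $\bm{x}(k)=A_{k}\otimes\bm{x}(0)$, where \cite{Krivulin2001}
$$
A_{k}^{T}=\bigotimes_{t=1}^{k}\bigoplus_{l=0}^{m-1}
\T_{t}\otimes(G\otimes\T_{t})^{l}.
$$

The entry $(i,j)$ of this matrix is finite exactly when there is a path from $i$
to $j$, possibly of one node. Expanding the product shows that it then equals
\begin{equation}\label{E-ENTRY}
a=\max_{i=v_{1}\to\cdots\to v_{l}=j}\
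\max_{1=t_{0}\leq t_{1}\leq\cdots\leq t_{l}=k}\
\sum_{s=1}^{l}\sum_{t=t_{s-1}}^{t_{s}}\tau_{v_{s}t}.
\end{equation}

The starting point for the upper bounds in \cite{Krivulin2001} is Lemma~1 of
that paper. It gives the first of the inequalities
\begin{equation}\label{I-KRIV}
A_{1}^{T}\leq\bigoplus_{l=0}^{m-1}\sum_{j=0}^{l}
G^{j}\otimes\T_{1}\otimes G^{l-j}\leq mA_{1}^{T}.
\end{equation}
The second holds because each summand is at most $A_{1}^{T}$.

In order to discuss all bounds of this kind, we define a \emph{monotone formula}
as a finite binary tree whose leaves carry variables or real constants, and
whose inner vertices carry arbitrary functions $\mathbb{R}^{2}\to\mathbb{R}$
nondecreasing in both arguments. Maximum, minimum, addition and multiplication
by a positive constant are all available. The \emph{size} is the number of
occurrences of variables. A \emph{$(\max,+)$-formula} uses only $\max$, $+$ and
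the constant $0$. We call $f$ a \emph{bound with ratio $r$} for $a$ if
$a\leq f\leq ra$ for all nonnegative values of the variables.

Size also measures the length of matrix expressions such as (\ref{I-KRIV}).
Join $s$ terms $G_{1}\otimes\T_{t}\otimes G_{2}$ by $\oplus$ and $+$, where the
matrices $G_{1},G_{2}$ have entries in $\{0,-\infty\}$ and may vary with the
term. Each finite entry of the result is a $(\max,+)$-formula of size at most
$ns$. Conversely, a single term can place any service time in any one entry,
leaving $-\infty$ elsewhere. The two measures therefore agree up to a factor
polynomial in $n$.

It is convenient to work with partial orders. For a finite partially ordered
set (poset) $P$ with weights $\tau_{v}\geq0$, we denote by $L(\tau)$ the largest
total weight of a chain. The \emph{height} of $P$ is the largest number of
elements in a chain. Throughout, $\log$ is to the base $2$, and
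$[q]=\{1,\ldots,q\}$.

\begin{lemma}\label{L-POSET}
Every finite entry of $A_{k}$ is the value of $L$ on a poset with at most
$nk^{2}$ elements and height at most $m$, in which each weight is a sum of at
most $k$ service times. The poset does not depend on the service times.
\end{lemma}

\begin{proof}
For the entry (\ref{E-ENTRY}), take the triples $(v,t,t')$ such that $v$ lies on
a path from $i$ to $j$ and $1\leq t\leq t'\leq k$, with the weights
$\tau_{vt}+\cdots+\tau_{vt'}$. Put $(v,t,t')<(\bar v,\bar t,\bar t')$ if
$\bar v\ne v$ is reachable from $v$ and $t'\leq\bar t$. Each sum in
(\ref{E-ENTRY}) is the weight of a chain.

Conversely, the nodes of a chain lie on a path $v_{1}\to\cdots\to v_{l}$ from
$i$ to $j$. For $0<s<l$, let $t_{s}$ be the third component of the last triple
whose node is among $v_{1},\ldots,v_{s}$, or $1$ if there is none. The
corresponding sum in (\ref{E-ENTRY}) contains all service times of the chain.
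\end{proof}

\section{Interval Splitting and Approximating Formulas}\label{S-UP}

An exact formula for $L$ tries every element as the middle of the chain, and
then treats the two halves separately. If we give up a short piece of the chain,
any element between the ends of that piece separates the halves, and a small
sample may contain one. We first describe which pieces to give up.

Fix $0<\eta\leq1/8$ and an integer $N\geq2$. Let $V$ be a function from closed
subintervals of $[0,1]$ to $[N]$ that is nondecreasing under inclusion. For an
interval $I$, consider its middle half, obtained by removing a quarter at each
end. Among the closed intervals of length $\eta|I|$ in the middle half, choose
one with the largest value of $V$, and call it the \emph{gap} $\Gamma(I)$. The
closures of the two components of $I\setminus\Gamma(I)$ are the
\emph{children} of $I$. Their lengths lie between $|I|/4$ and $3|I|/4$.
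Starting from $[0,1]$, we get a binary tree whose intervals of depth $t$ are
disjoint and have total length $(1-\eta)^{t}$.

If an interval $I$ of the tree contains neither $0$ nor $1$, it is adjacent on
each side to the gap of an ancestor. Let $\widehat I$ be the union of $I$ with
these two gaps, and put $W(I)=V(\widehat I)$. For the other intervals put
$W(I)=N$. In both cases $V(\Gamma(I))\leq W(I)$.

Consider a random branch $[0,1]=I_{0}\supset I_{1}\supset\cdots$, in which a
child is chosen with probability proportional to its length. Each turn, left or
right, has probability at least $1/4$. An interval $I$ of depth $t$ is visited
with probability $|I|/(1-\eta)^{t}$.

\begin{lemma}\label{L-SPLIT}
There is an absolute constant $C_{1}$ such that, for $K=C_{1}\log(1/\eta)$, with
probability at least $1-\eta$ it holds that
$$
\prod_{t\geq0}\frac{W(I_{t})}{V(\Gamma(I_{t}))}\leq N^{K}.
$$
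\end{lemma}

\begin{proof}
For $\zeta\in[1,N]$, call a time $t$ \emph{costly} if
$V(\Gamma(I_{t}))\leq\zeta<W(I_{t})$, and let $Z_{\zeta}$ be the number of
costly times. The natural logarithm of the product is
$\int_{1}^{N}Z_{\zeta}\,d\zeta/\zeta$. We fix $\zeta$ and estimate the tail of
$Z_{\zeta}$.

Call $t$ \emph{central} if $I_{t+4}$ lies in the middle half of $I_{t}$. Given
the branch up to time $t$, this has probability at least $4^{-4}$. Indeed,
rescale $I_{t}$ to $[0,1]$, and assume by symmetry that the midpoint of the gap
is at most $1/2$. The right end $g$ of the gap then lies in $[1/4,9/16]$. One
right turn followed by three left turns gives an interval with left end $g$ and
right end at most $g+(3/4)^{3}(1-g)\leq765/1024<3/4$.

Let $\sigma$ be the first time that is both costly and central, with
$\sigma=\infty$ if there is none, and put $\beta=1-4^{-4}$. The first, fifth,
ninth, and subsequent costly times of this progression are stopping times at
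least four steps apart. Whether one of them is central is therefore known by the
next. If more than $4j$ costly times are at most $\sigma$, the first $j$ of these
stopping times are finite and not central. This has probability at most
$\beta^{j}$.

Suppose $\sigma<\infty$, and let
$\kappa=\lceil\log_{4/3}(1/\eta)\rceil\geq4$. The interval $I_{\sigma+\kappa}$
lies in the middle half of $I_{\sigma}$ and has length at most
$\eta|I_{\sigma}|$. By the choice of the gap,
$$
V(I_{\sigma+\kappa})\leq V(\Gamma(I_{\sigma}))\leq\zeta.
$$
Once the branch has turned both left and right after time $\sigma+\kappa$, we
have $\widehat I_{t}\subseteq I_{\sigma+\kappa}$, and no time is costly from then
on. Since $\sigma+\kappa$ is a stopping time, the next $j+1$ turns all agree with
probability at most $(3/4)^{j}\leq\beta^{j}$. Consequently,
$$
\Prob\{Z_{\zeta}>\kappa+5j\}\leq2\beta^{j},
\qquad
\E\max(Z_{\zeta}-\kappa-5j,0)\leq10\sum_{i\geq j}\beta^{i}=2560\beta^{j}.
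$$

Take the least $j$ with $2560\beta^{j}\leq\eta$. By Markov's inequality, with
probability at least $1-\eta$,
$$
\int_{1}^{N}\max(Z_{\zeta}-\kappa-5j,0)\,\frac{d\zeta}{\zeta}\leq\ln N.
$$
The product is then at most $N^{\kappa+5j+1}$, and
$\kappa+5j+1=O(\log(1/\eta))$.
\end{proof}

Now let $P$ be a poset with at most $N-2$ elements and height at most $m$, where
$2\leq m\leq N$. We put
$$
D=\lceil7\ln(2m/\eta)\rceil,
\qquad
S=N^{K}/\eta.
$$
The next lemma provides a random formula chosen independently of the weights.

\begin{lemma}\label{L-RANDOM}
There is a random $(\max,+)$-formula $f$ of size at most $4^{D}S^{2}$ such that,
for every $\tau\geq0$,
$$
0\leq f(\tau)\leq L(\tau),
\qquad
\E f(\tau)\geq(1-\eta)^{D+3}L(\tau).
$$
\end{lemma}

\begin{proof}
Adjoin to $P$ a least element $\bot$ and a greatest element $\top$, and write
$[u,v]=\{y:u\leq y\leq v\}$. We grow a random tree from a root labelled
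$(\bot,\top)$. At a vertex $\nu$ labelled $(u,v)$, draw $y_{1},y_{2},\ldots$
independently and uniformly from $[u,v]$. For each $i$, create two children
$\nu_{i}^{-}$ and $\nu_{i}^{+}$ labelled $(u,y_{i})$ and $(y_{i},v)$. The root
has cost $1$, and $\mathrm{cost}(\nu_{i}^{\pm})=i\cdot\mathrm{cost}(\nu)$.

For vertices of cost at most $S$, define $f_{\nu}=0$ at depth $D$, and
$$
f_{\nu}=\max_{1\leq i\leq S/\mathrm{cost}(\nu)}
\bigl(f_{\nu_{i}^{-}}+\tau_{y_{i}}+f_{\nu_{i}^{+}}\bigr)
$$
at smaller depths, where $\tau_{y_{i}}$ is omitted if $y_{i}\in\{u,v\}$. Let $f$
be the formula at the root. By induction, $f_{\nu}$ is nonnegative and at most
the largest weight of a chain strictly between $u$ and $v$. Hence
$0\leq f\leq L$.

The number of sequences of $t$ positive integers with product at most $S$ does
not exceed $S^{2}(\sum_{i\geq1}i^{-2})^{t}\leq2^{t}S^{2}$. The size of $f$ is
thus at most $\sum_{t=1}^{D}2^{t-1}2^{t}S^{2}\leq4^{D}S^{2}$.

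To estimate the expectation, we may assume $L(\tau)=1$. Take a heaviest chain,
and a nondecreasing map $x$ from $[0,1]$ to this chain such that $x^{-1}(v)$ has
length $\tau_{v}$ for each of its elements. Build the tree of intervals for
$$
V([\xi,\xi'])=\bigl|[x(\xi),x(\xi')]\bigr|.
$$

We assign to each interval $I$ of that tree a vertex $\nu(I)$ whose label
$(u,v)$ satisfies $x(I)\subseteq[u,v]$. The root is assigned to $[0,1]$. Given
$\nu=\nu(I)$ and $\Gamma(I)=[\xi,\xi']$, take the first $i$ with
$y_{i}\in[x(\xi),x(\xi')]$, which exists almost surely. Put $y(I)=y_{i}$, and
assign $\nu_{i}^{-}$ and $\nu_{i}^{+}$ to the left and right child of $I$. The
required inclusion is preserved.

If $I$ contains neither $0$ nor $1$, then $u$ and $v$ were selected for the two
gaps adjacent to $I$, so that $|[u,v]|\leq V(\widehat I)$. In all cases,
therefore, $|[u,v]|\leq W(I)$. Given the draws at the ancestors of $\nu$, the
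index $i$ is geometric with mean at most $W(I)/V(\Gamma(I))$. For a fixed
interval $I$ of depth $D$ with ancestors $I_{0},\ldots,I_{D-1}$, successive
conditioning gives
$$
\E\,\mathrm{cost}(\nu(I))\leq\prod_{t<D}\frac{W(I_{t})}{V(\Gamma(I_{t}))}.
$$

Call $I$ \emph{affordable} if $\mathrm{cost}(\nu(I))\leq S$. By
Lemma~\ref{L-SPLIT}, the intervals of depth $D$ for which the last product is at
most $N^{K}$ have total length at least $(1-\eta)^{D+1}$. By Markov's inequality,
each of them is affordable with probability at least $1-\eta$. So the total
length $\Lambda$ of affordable intervals of depth $D$ satisfies
$\E\Lambda\geq(1-\eta)^{D+2}$.

Consider the set of elements $y(J)$, where $J$ has depth less than $D$ and
affordable children. The value $f(\tau)$ is at least the weight of this set.
Indeed, select the assigned index in each maximum where it is available, and
bound the other subformulas by zero. An element is omitted from a sum only if it
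has already been counted at an ancestor.

If $x$ takes a single value $v$ on such an interval $J$, then $y(J)=v$, and the
whole length of $x^{-1}(v)$ is counted. At most $m$ intervals of depth $D-1$
carry more than one value of $x$, and each has length at most $(3/4)^{D-1}$. Thus
$$
f(\tau)\geq\Lambda-m(3/4)^{D-1}.
$$
Finally, $\eta\leq1/8$ and the choice of $D$ give
$$
m(3/4)^{D-1}(1-\eta)^{-D-2}\leq2m(6/7)^{D}\leq\eta,
$$
whence $\E f(\tau)\geq(1-\eta)^{D+3}$.
\end{proof}

A maximum of independent copies works for all weights at once.

\begin{lemma}\label{L-UPPER}
For $1/m\leq\alpha\leq1/2$, there is a $(\max,+)$-formula $f$ of size
$N^{O(\log(1/\alpha))}$ with $f\leq L\leq m^{\alpha}f$ for all nonnegative
weights. The implied constant is absolute.
\end{lemma}

\begin{proof}
Put $\eta=\alpha/1000$ and $\rho=(1-\eta)^{D+3}$. For fixed $\tau$, the formula
of Lemma~\ref{L-RANDOM} is at least $(1-\eta)\rho L(\tau)$ with probability at
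least $\eta\rho$, since it never exceeds $L(\tau)$.

Consider the weight vectors that are supported on a chain and whose entries are
multiples of $\eta/m$ in $[0,1]$. There are at most $M=(N(1+m/\eta))^{m}$ of
them. By the union bound, some maximum $f$ of
$\lfloor(\eta\rho)^{-1}\ln M\rfloor+1$ realizations of the random formula
satisfies $f\geq(1-\eta)\rho L$ on all these vectors.

Given any $\tau$ with $L(\tau)=1$, round the weights of a heaviest chain down to
multiples of $\eta/m$, and replace the other weights by zero. This lowers $L$ by
at most $\eta$. As $f$ is monotone and positively homogeneous, it follows that
$(1-\eta)^{D+5}L\leq f\leq L$ everywhere.

Since $m/\eta\leq1000m^{2}$, we have $D+5\leq100\ln m$, and so
$(1-\eta)^{-D-5}\leq e^{200\eta\ln m}\leq m^{\alpha}$. The number of copies,
$4^{D}$ and $1/\eta$ are all bounded by fixed powers of $N$, while
$K=O(\log(1/\alpha))$. This gives the size.
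\end{proof}

\section{Nested Orders and Lower Bounds on Size}\label{S-LOW}

Fix integers $q,w\geq2$, $h\geq1$, and an even integer $b\geq2$. We put
$$
d=bh/2,
\qquad
\lambda=(1+2^{-b})^{h/2}.
$$

Let $B=[q]\times[w]\times[w]$, where $(j,u,v)<(j',u',v')$ if either
$j'\geq j+2$, or $j'=j+1$ and $u'=v$. These are the arcs of a complete layered
graph with $q+1$ layers of $w$ vertices, ordered by reachability. We take
$P=B^{h}$ with the lexicographic order: one sequence is below another if, at the
first place where they differ, its triple is below the other triple in $B$. This
poset has $(qw^{2})^{h}$ elements and height $q^{h}$.

A \emph{coordinate} is a sequence $(j_{1},\ldots,j_{l-1};i)$ with $l\in[h]$,
$j_{1},\ldots,j_{l-1}\in[q]$ and $0\leq i\leq q$. Coordinates that differ only in
$i$ form a \emph{row}, ordered by $i$. With an element
$e=((j_{l},u_{l},v_{l}))_{l=1}^{h}$ of $P$ we associate $h$ pairs of adjacent
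coordinates, lying in $h$ distinct rows:
$$
c_{l}^{-}=(j_{1},\ldots,j_{l-1};j_{l}-1),
\qquad
c_{l}^{+}=(j_{1},\ldots,j_{l-1};j_{l}).
$$

We use two families of weights. A \emph{route} $\pi$ assigns an element of $[w]$
to each coordinate. Put $x_{e}^{\pi}=\lambda$ if $\pi(c_{l}^{-})=u_{l}$ and
$\pi(c_{l}^{+})=v_{l}$ for all $l$, and $x_{e}^{\pi}=0$ otherwise.

A \emph{cell} is a pair $(c,u)$ of a coordinate and an element of $[w]$. A
\emph{table} $\theta$ assigns to each cell one of the $2^{b}$ multiples of
$2^{-b}$ in $[0,1)$. Put
$$
z_{e}^{\theta}=\prod_{l=1}^{h}
\bigl(1+\theta(c_{l}^{+},v_{l})-\theta(c_{l}^{-},u_{l})\bigr)>0.
$$

\begin{lemma}\label{L-WEIGHTS}
For every route $\pi$ and table $\theta$, it holds that
$$
L(x^{\pi})=\lambda q^{h},
\qquad
L(z^{\theta})\leq(q+1)^{h}.
$$
\end{lemma}

\begin{proof}
The support of $x^{\pi}$ has one element for each $(j_{1},\ldots,j_{h})$. If two
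such sequences first differ at place $l$, the elements agree before that place.
Their $l$th triples are read from the same row of $\pi$, and are therefore
comparable. So the support is a chain, which gives the equality.

Every chain in $B$ extends to a chain $(j,u_{j-1},u_{j})$, $j=1,\ldots,q$. Along
it, the first factors in the definition of $z^{\theta}$ have a telescoping sum,
which is at most $q+1$. The first triples of a chain in $B^{h}$ form a chain in
$B$, and its elements with a given first triple form a chain in a copy of
$B^{h-1}$. The inequality follows by induction on $h$.
\end{proof}

We say that $f$ \emph{separates} a set $X$ of routes from a set $Y$ of tables if
$f(x^{\pi})>f(z^{\theta})$ for all $\pi\in X$ and $\theta\in Y$. The next lemma
is the usual step in the real game of \cite{Krajicek,Johannsen}.

\begin{lemma}\label{L-STEP}
Let a monotone formula of size $s\geq2$ separate $X$ from a nonempty set $Y$.
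Then there are a partition $X=X_{1}\cup X_{2}$ and subsets
$Y_{1},Y_{2}\subseteq Y$ with $|Y_{i}|\geq|Y|/2$ such that, for $i=1,2$, a
monotone formula of size at most $2s/3$ separates $X_{i}$ from $Y_{i}$.
\end{lemma}

\begin{proof}
Denote the formula by $f$. Descending each time to the larger subformula, we find
a subformula $g$ of size between $s/3$ and $2s/3$. Let $\gamma$ be a median of
$g(z^{\theta})$ over $Y$. Define $X_{1}$ and $Y_{1}$ by
$g(x^{\pi})>\gamma\geq g(z^{\theta})$, and $X_{2}$ and $Y_{2}$ by
$g(x^{\pi})\leq\gamma\leq g(z^{\theta})$. Then $g$ separates the first pair.
Replacing $g$ in $f$ by the constant $\gamma$ gives a formula $f'$ with
$f'(x^{\pi})\geq f(x^{\pi})>f(z^{\theta})\geq f'(z^{\theta})$ on the second.
\end{proof}

A table cannot increase by a fixed amount at every step of a long row. It can,
however, appear to do so when only a few coordinates of the row are inspected.
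The following proof shows that a small formula inspects few coordinates.

\begin{lemma}\label{L-LOWER}
Suppose that $w\geq2^{32bd}$ and $r(1+1/q)^{h}<\lambda$. Then every monotone
formula $f$ with $L\leq f\leq rL$ for all nonnegative weights on $P$ has size
greater than $w^{d/7}$.
\end{lemma}

\begin{proof}
Assume that $f$ has size $s\leq w^{d/7}$. By Lemma~\ref{L-WEIGHTS}, it separates
all routes from all tables. We reduce the formula in rounds, while enlarging a
set $F$ of fixed coordinates.

When a coordinate $c$ enters $F$, it receives a value $\pi_{0}(c)\in[w]$ and a
\emph{mark} $\mu(c)$. To obtain the mark, take the marks of the nearest fixed
coordinates to the left and to the right in its row, using $0$ and $1$,
respectively, if they are absent. Round their average down to a multiple of
$2^{-b}$. The marks lie in $[0,1)$ and are nondecreasing along each row. By
induction, the marks in a row with $i\leq b$ fixed coordinates are distinct
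multiples of $2^{-i}$ in $(0,1)$.

The \emph{density} of a set of routes or tables is its share among all routes or
all tables. After round $t$ we shall have sets $X$ and $Y$ with these
properties:
\begin{enumerate}
\item[(i)] a monotone formula of size at most $(2/3)^{t}s$ separates $X$ from
$Y$;
\item[(ii)] for $c\in F$, all $\pi\in X$ have $\pi(c)=\pi_{0}(c)$, and all
$\theta\in Y$ have $\theta(c,\pi_{0}(c))=\mu(c)$;
\item[(iii)] for $c\notin F$ and $u\in[w]$, at most $w^{-1/2}|X|$ routes in $X$
have $\pi(c)=u$;
\item[(iv)] the densities of $X$ and $Y$ are at least $4^{-t}w^{-|F|/2}$ and
$(2w)^{-t}$.
\end{enumerate}
For $t=0$, take all routes, all tables, and $F=\emptyset$.

Suppose the properties hold after round $t-1$, and the current formula has size
at least $2$. Then $(3/2)^{t}\leq s$, and since $4<(3/2)^{7/2}$,
\begin{equation}\label{I-ROUNDS}
4^{t}\leq s^{7/2}\leq w^{d/2}.
\end{equation}
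Apply Lemma~\ref{L-STEP} to get $X_{i}$ and $Y_{i}$.

A \emph{pattern} prescribes table values in at most $d$ cells $(c,u)$ with
$c\notin F$. It is \emph{rare} for $Y_{i}$ if fewer than $|Y_{i}|/w$ tables of
$Y_{i}$ match it. In particular, a rare pattern is nonempty. A route $\pi$ is
\emph{bad} for $Y_{i}$ if some rare pattern has all its cells of the form
$(c,\pi(c))$. We claim that at most $|X|/4$ routes of $X$ are bad for $Y_{i}$.

Put $R=\lfloor\sqrt{w}/(4d)\rfloor$, and suppose there are $R$ rare patterns on
pairwise disjoint sets of cells. At least half of $Y_{i}$ matches none of them,
so the tables matching none have density at least
$(2w)^{1-t}/4\geq(2w)^{-t}$. A uniformly random table matches these patterns
independently, each with probability at least $2^{-bd}$. Hence
$$
R\,2^{-bd}\leq t\ln(2w).
$$
We have $4d\leq2^{bd}\leq w^{1/32}$ and $w\geq2^{64}$. The left side is therefore
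at least $w^{13/32}$, whereas by (\ref{I-ROUNDS}) the right side is at most
$w^{1/32}\log^{2}w<w^{13/32}$. This is impossible.

Thus a maximal family of disjoint rare patterns occupies at most
$dR\leq\sqrt{w}/4$ cells, and every rare pattern uses one of these cells. By
(iii), each cell accounts for at most $w^{-1/2}|X|$ bad routes. This proves the
claim.

Remove from $X$ the routes that are bad for $Y_{1}$ or $Y_{2}$. For some $i$, the
remaining part $X'$ of $X_{i}$ has at least $|X|/4$ routes. As long as (iii)
fails for $X'$ at some $c\notin F$ and $u$, add $c$ to $F$, put $\pi_{0}(c)=u$,
assign the mark, and retain only the routes with $\pi(c)=u$. At the end, (iii)
holds, and the density of $X'$ is at least $4^{-t}w^{-|F|/2}$. It is also at most
$w^{-|F|}$, so (\ref{I-ROUNDS}) gives $|F|\leq d$.

Consider the pattern that prescribes $\mu(c)$ in the cell $(c,\pi_{0}(c))$ for
each coordinate fixed in this round. It is not rare for $Y_{i}$, because $X'$ is
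nonempty and has no bad route. The set $Y'$ of tables in $Y_{i}$ matching it has
density at least $(2w)^{-t}$. The sets $X'$ and $Y'$ satisfy (i)--(iv), which
completes the round.

The process stops at a formula of size at most $1$, with $|F|\leq d$. A constant
does not separate nonempty sets, so the formula is a nondecreasing function of
the weight of a single element $e$. Therefore
\begin{equation}\label{I-LEAF}
x_{e}^{\pi}>z_{e}^{\theta}>0
\qquad\mbox{for all }\pi\in X,\ \theta\in Y.
\end{equation}
All routes of $X$ then have $\pi(c_{l}^{-})=u_{l}$ and $\pi(c_{l}^{+})=v_{l}$. By
(iii), these coordinates belong to $F$, and (ii) yields
$$
z_{e}^{\theta}=\prod_{l=1}^{h}\bigl(1+\mu(c_{l}^{+})-\mu(c_{l}^{-})\bigr).
$$
Every factor is at least $1$. Since $|F|\leq bh/2$, at least $h/2$ of the $h$
rows involved contain at most $b$ fixed coordinates, and their factors are at
least $1+2^{-b}$. Hence $z_{e}^{\theta}\geq\lambda=x_{e}^{\pi}$, contrary to
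(\ref{I-LEAF}).
\end{proof}

\section{Evaluation of the Size of Bounds on the Product}\label{S-MAIN}

We now return to networks. The first theorem shows how much (\ref{I-KRIV}) can
be improved, for any number of customers.

\begin{theorem}\label{T-UPPER}
There is an absolute constant $C$ with the following property. Let
$2\leq m\leq n$, $k\geq1$ and $1/m\leq\alpha\leq1/2$. In every acyclic fork-join
network with at most $n$ nodes and at most $m$ nodes on a path, each finite entry
$a$ of $A_{k}$ admits a $(\max,+)$-formula $f$ of size at most
$(nk)^{C\log(1/\alpha)}$ such that
$$
f\leq a\leq m^{\alpha}f
$$
for all nonnegative service times. In particular, $m^{\alpha}f$ is a bound with
ratio $m^{\alpha}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L-UPPER} with $N=nk^{2}+2\leq(nk)^{2}$ to the poset of
Lemma~\ref{L-POSET}. Substituting sums of service times for the weights
multiplies the size by at most $k$.
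\end{proof}

The second theorem shows that the exponent has the right order, even for bounds
that are only required to hold on average.

\begin{theorem}\label{T-LOWER}
There is an absolute constant $c_{0}>0$ with the following property. Let
$m\geq3$, $\log n\geq80\log^{2}m$, $k\geq1$ and $1/m\leq\alpha\leq1/2$. Then
there are an acyclic fork-join network with at most $n$ nodes and at most $m$
nodes on a path, and a finite entry $a$ of $A_{k}$, such that every monotone
formula $f$ that is a bound with ratio $m^{\alpha}$ for $a$ has size at least
$$
n^{c_{0}\log(1/\alpha)}.
$$
The same is true if $f$ is only required to satisfy
$\E a\leq\E f\leq m^{\alpha}\E a$ whenever $\T_{1},\ldots,\T_{k}$ are i.i.d.\
matrices taking finitely many values, with dependence between nodes allowed.
\end{theorem}

\begin{proof}
It suffices to prove the last statement. Given a poset $P$, form a network with
an arc $u\to v$ whenever $u<v$, a source joined to all elements, and a sink to
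which all elements are joined. Let $a$ be the entry (\ref{E-ENTRY}) from the
source to the sink.

Fix weights $\tau\geq0$ on $P$. Independently for each customer, let the service
times on $P$ equal $\tau$ with probability $\delta$, and vanish otherwise. Let
the times at the source and sink be zero. The case $\delta=0$ gives $f(0)=0$.
Denote by $f_{t}$ the formula obtained from $f$ by setting to zero all variables
except those of customer $t$ on $P$. As $\delta\to0$,
$$
\E a=k\delta L(\tau)+O(\delta^{2}),
\qquad
\E f=\delta\sum_{t=1}^{k}f_{t}(\tau)+O(\delta^{2}).
$$
So $g=(f_{1}+\cdots+f_{k})/k$ satisfies $L\leq g\leq m^{\alpha}L$. It is a
monotone formula whose size is at most that of $f$. It remains to choose $P$,
with at most $n-2$ elements and height at most $m-2$.

First assume $\alpha\leq\alpha_{0}$, where $\alpha_{0}\leq2^{-8}$ is a
sufficiently small absolute constant. Put $q=\lfloor1/(2\alpha)\rfloor\leq m-2$.
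Let $h\geq1$ be the largest integer with $q^{h}\leq m-2$, let $b$ be the largest
even integer with $2^{b}\leq\alpha^{-1/2}$, and let
$w=\lfloor n^{1/(4h)}\rfloor$. The poset of Section~\ref{S-LOW} has height at
most $m-2$, and at most $(m-2)\sqrt{n}\leq n-2$ elements.

Since $2^{b}\leq q$, we have $bh\leq\log m$, and thus $\log n\geq80b^{2}h^{2}$.
It follows that
$$
\log w\geq\frac{\log n}{5h}\geq16b^{2}h=32bd.
$$
Furthermore, $m\leq q^{h+1}+1\leq q^{3h}$, and
$q^{3\alpha}(1+1/q)=1+O(\alpha\log(1/\alpha))$. For small enough $\alpha_{0}$,
we get
$$
m^{\alpha}(1+1/q)^{h}\leq\bigl(q^{3\alpha}(1+1/q)\bigr)^{h}
<(1+\sqrt{\alpha})^{h/2}\leq\lambda.
$$
By Lemma~\ref{L-LOWER}, the size of $g$ exceeds $w^{d/7}\geq n^{b/70}$, where
$b\geq\frac12\log(1/\alpha)-2\geq\frac14\log(1/\alpha)$.

If $\alpha>\alpha_{0}$, take $n-2$ pairwise incomparable elements. Since $g(0)=0$
and $g\geq L$, the formula $g$ contains every variable. Its size is at least
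$n-2\geq\sqrt{n}$, which suffices when $c_{0}\leq1/(2\log(1/\alpha_{0}))$.
\end{proof}

Together, the two theorems determine the cost of a fixed ratio.

\begin{corollary}\label{C-CONST}
Fix $r>1$. Let $s_{r}(n)$ be the least $s$ such that, for all acyclic fork-join
networks with at most $n$ nodes and all $k\leq n$, each finite entry of $A_{k}$
has a bound with ratio $r$ given by a monotone formula of size at most $s$. Then,
as $n\to\infty$,
$$
s_{r}(n)=n^{\Theta(\log\log n)}.
$$
The same holds if the bounds are restricted to constant multiples of
$(\max,+)$-formulas.
\end{corollary}

\begin{proof}
Put $\alpha=\log r/\log m$, which lies in $[1/m,1/2]$ for large $m$. Apply
Theorem~\ref{T-UPPER} with $m=n$, and Theorem~\ref{T-LOWER} with
$m=\lfloor2^{\sqrt{(\log n)/80}}\rfloor$. In both cases
$\log(1/\alpha)=\Theta(\log\log n)$.
\end{proof}

Note that the networks of Theorem~\ref{T-LOWER} are wide compared with their
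depth. We do not know whether the same lower bound holds when $n$ is polynomial
in $m$, and in particular for tandem queues.

\end{document}
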